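\documentclass[11pt]{article}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[colorlinks=true,citecolor=red,linkcolor=blue]{hyperref}
\numberwithin{equation}{section}

\newtheorem{thm}{Theorem}[section]
\newtheorem{prop}[thm]{Proposition}
\newtheorem{lem}[thm]{Lemma}
\newtheorem{cor}[thm]{Corollary}
\newtheorem{rem}[thm]{Remark}
\newtheorem{defn}[thm]{Definition}
\newtheorem{assum}[thm]{Assumption}

\newcommand{\R}{\mathbb{R}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\cA}{\mathcal{A}}
\newcommand{\cL}{\mathcal{L}}
\newcommand{\one}{\mathbf{1}}
\newcommand{\zero}{\mathbf{0}}
\newcommand{\al}{\alpha}
\newcommand{\de}{\delta}
\newcommand{\ep}{\varepsilon}
\newcommand{\ph}{\varphi}
\newcommand{\la}{\lambda}

\begin{document}

\title{\bf How unwise can a sophisticated agent be?}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
An agent ranks lotteries over finitely many prizes by a fixed, locally Lipschitz, strictly increasing utility. Unless it is an expected utility, we construct a finite state problem, with unbounded horizon, whose unique equilibrium is strictly first order stochastically dominated at every history by a single other plan. Here plans are pure and depend on earlier actions only through the states visited. For smooth utilities with positive gradient the same happens in a Brownian model on $[0,T]$ with smooth, time independent coefficients. The margin is of order $(T-t)^3$, which is optimal in that model. Finally, if the preference has no concave representation near a full support lottery $p$, then the finite state problem can be chosen so that the equilibrium yields $p$, while the dominating plan yields the best prize with probability arbitrarily close to one.
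\end{abstract}

\noindent{\bf Keywords.} Time inconsistency, sophisticated agents, equilibrium strategy, stochastic dominance, non-expected utility, concave representation.

\medskip
\noindent{\it 2020 AMS Mathematics subject classification:} 93E20, 91B06, 91B16, 91A65

\section{Introduction}
\label{sect-intro}

Since Strotz \cite{Strotz}, a standard way to handle a time inconsistent problem has been to look for an equilibrium among the successive selves of the agent, who is then called sophisticated. We refer to Ekeland-Lazrak \cite{EL} and Bj\"ork-Khapko-Murgoci \cite{BKM} for continuous time models, and to He-Zhou \cite{HZ} for a survey. That such an equilibrium can be inefficient goes back to the infinite horizon savings model of Phelps-Pollak \cite{PP}. On a finite horizon, Zhang \cite{Zhang} found a deterministic problem whose unique equilibrium $\al^*$ is worse than another control $\hat\al$ for every self. Written for a payoff $J$ to be maximized, his conclusion is
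\begin{equation}
\label{Pareto}
J(t,\hat\al)>J(t,\al^*)\quad\mbox{for all } t<T.
\end{equation}
His example has a coefficient with infinitely many jumps, and the two controls are compared by one criterion $J$ designed for the purpose.

In this note we ask how far \eqref{Pareto} can be strengthened. The agent eventually receives one of finitely many ordered prizes. Let $Y^\al_t$ be the conditional law of the prize under the control $\al$, and let $J(t,\al)=\ph(Y^\al_t)$, where $\ph$ is the same for all selves. We say that $\hat\al$ {\it unanimously dominates} $\al^*$ if
\begin{equation}
\label{unanimous}
Y^{\hat\al}_t\gg Y^{\al^*}_t\quad\mbox{at all decision times and in all states}.
\end{equation}
Here $\gg$ means that, for every prize except the worst, the probability of getting at least that prize is strictly larger. Thus \eqref{unanimous} gives \eqref{Pareto} not only for $\ph$, but for all strictly increasing criteria at once. For $\ph$ locally Lipschitz and strictly increasing (Assumption \ref{assum}), we prove the following.

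(i) There is a finite state problem whose unique equilibrium is unanimously dominated if and only if $\ph$ is not an expected utility (Theorem \ref{thm-finite}). If being wise means avoiding \eqref{unanimous}, this answers the question in the title of \cite{Zhang} for each such agent.

(ii) If $\ph$ is smooth, has positive gradient and is not an expected utility, then \eqref{unanimous} also occurs in a Brownian model on $[0,T]$ with bounded, smooth, time independent coefficients (Theorem \ref{thm-BM}). The margin has order $(T-t)^3$, and no Lipschitz coefficients in this model give a better order (Proposition \ref{prop-rate}).

(iii) If the preference has no concave representation near a full support lottery $p$, then in (i) one can arrange that $\al^*$ yields $p$ and $\hat\al$ yields the best prize with probability at least $1-\ep$ (Theorem \ref{thm-total}). A global concave representation rules this out. For example, with three prizes and any positive degree of disappointment aversion, the equilibrium may give the worst prize with probability at least $99\%$, while a plan that every self finds stochastically better gives the best prize with probability at least $99\%$.

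In each case the problem is constructed for the given $\ph$. As in \cite{Zhang}, controls are pure, and later selves cannot condition on earlier actions as such. The finite state problems end almost surely, but not in a bounded number of steps. Remark \ref{rem-finite} shows that the last two features are necessary.

It is classical that a sophisticated agent who violates expected utility may follow a plan which is dominated {\it as seen from the root} of a finite decision tree. See Hammond \cite{Hammond}, Seidenfeld \cite{Seidenfeld} and Machina \cite{Machina} for this circle of ideas, and Jaffray \cite{Jaffray} for an explicit example under ambiguity. Multi-stage lotteries have also been used recently to extract surplus from non-expected utility buyers \cite{MD}. In a finite tree, however, a plan that dominates at the root cannot also dominate at all later nodes, so the loss can be blamed on a conflict between the selves. Under \eqref{unanimous} there is no such conflict, and we are not aware of an earlier result of this kind.

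From \cite{Zhang} we borrow the idea that weights of infinite variation allow later deviations to pay for earlier ones. There the oscillation is written into a coefficient. Here the weights are $\nabla\ph(Y_t)$, and the arrival of information makes them oscillate.

Section \ref{sect-example} contains the Brownian example, and Section \ref{sect-rate} the matching upper bound. Sections \ref{sect-finite} and \ref{sect-total} prove (i) and (iii), respectively.

\section{An example}
\label{sect-example}

The prizes are $0<1<\dots<d$, with $d\ge2$. We identify a lottery with the vector $y\in\R^d$, where $y_i$ is the probability that the prize is at least $i$. The lotteries then form the simplex
\[
\bar D:=\{y\in\R^d:\ 1\ge y_1\ge\dots\ge y_d\ge0\},
\]
whose interior $D$ consists of those with full support. Mixtures are convex combinations, and $\zero$ and $\one=(1,\dots,1)$ are the worst and the best prize. First order stochastic dominance is the coordinatewise order $y\le z$, and $y\ll z$ means $y_i<z_i$ for all $i$. The standard basis is $e_1,\dots,e_d$. The following is in force throughout.

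\begin{assum}
\label{assum}
The function $\ph:\bar D\to\R$ is continuous, is locally Lipschitz in $D$, and satisfies $\ph(y)<\ph(z)$ whenever $y\le z$ and $y\ne z$.
\end{assum}

A function $\psi$ {\it represents} $\ph$ on a set if $\psi(y)\le\psi(z)\Leftrightarrow\ph(y)\le\ph(z)$ for all $y,z$ in that set. We call $\ph$ an {\it expected utility} if a linear function represents it on $\bar D$.

\begin{lem}
\label{lem-normal}
Let $G$ be the set of $y\in D$ at which $\ph$ is differentiable with $\nabla\ph(y)\neq0$, and let $n(y):=\nabla\ph(y)/(\nabla\ph(y)\cdot\one)\ge\zero$ for $y\in G$. Then $G$ is dense in $D$. If $n$ is constant on $G$, then $\ph$ is an expected utility.
\end{lem}

\begin{proof}
By Rademacher's theorem $\ph$ is differentiable a.e. On a ball disjoint from $G$ it would therefore be constant, contrary to strict monotonicity. Now let $n\equiv u$ on $G$. The derivative of $\ph$ in any direction orthogonal to $u$ vanishes a.e., so $\ph$ is constant along every segment in $D$ orthogonal to $u$. For $y\in D$, the segment from $y$ to $(u\cdot y)\one$ is orthogonal to $u$ and lies in $D$ except for its end point. By continuity, $\ph(y)=\ph((u\cdot y)\one)$ on $\bar D$. Hence $u\cdot y$ represents $\ph$.
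\end{proof}

In the rest of this section and in the next one we assume further that
\begin{equation}
\label{smooth}
\ph\in C^\infty(D)\quad\mbox{and}\quad\nabla\ph\gg\zero\ \mbox{ in } D,
\end{equation}
and we write $\nu:=\nabla\ph/|\nabla\ph|$. Fix $T>0$. Let $W$ be a one dimensional Brownian motion, and let $\E_t$ be the conditional expectation for its augmented filtration. The set $\cA$ consists of the progressively measurable $\R^d$-valued processes $\al$ with $|\al|\le1$, identified when equal $dt\times d\mathbb P$-a.e. Given $r>0$ and $g,q:\R\to\R^d$, the agent maximizes
\begin{equation}
\label{Y}
J(t,\al):=\ph(Y^\al_t),\qquad Y^\al_t:=\E_t\Big[e^{t-T}g(W_T)+\int_t^Te^{t-s}\big(q(W_s)+r\al_s\big)ds\Big].
\end{equation}
We take the continuous version of $Y^\al$. We require that, for some compact convex set $B\subset D$,
\begin{equation}
\label{B}
g(w)\in B\quad\mbox{and}\quad q(w)+ra\in B\qquad\mbox{for all } w\in\R,\ |a|\le1.
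\end{equation}
Then $Y^\al$ takes values in $B$.

This is a multidimensional backward controlled system, as in \cite{Zhang} and Karnam-Ma-Zhang \cite{KMZ}. It has a simple meaning. At time $s$ the agent holds the lottery ticket $q(W_s)+r\al_s$. A bell rings at an independent exponential time with mean one, and the prize is drawn from the ticket held at that moment. If the bell has not rung by $T$, the prize is drawn from $g(W_T)$. Then $Y^\al_t$ is the conditional law of the prize, given that the bell has not rung by $t$.

The following is \cite[Definition 2.1]{Zhang}, written for random payoffs.

\begin{defn}
A control $\al^*\in\cA$ is an equilibrium if, for all $t\in[0,T)$ and $\al\in\cA$,
\begin{equation}
\label{equilibrium}
\limsup_{\de\downarrow0,\ \de\in\mathbb Q}\frac1\de\big[J(t,\al\oplus_{t+\de}\al^*)-J(t,\al^*)\big]\le0\quad\mbox{a.s.},
\end{equation}
where $\al\oplus_{t+\de}\al^*$ equals $\al$ before $t+\de$ and $\al^*$ from then on.
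\end{defn}

Suppose that $\ph$ is not an expected utility. By Lemma \ref{lem-normal}, the ratio $\partial_j\ph/\partial_1\ph$ is not constant for some $j\ge2$. Choose $p\in D$, a unit vector $\ell$ and $r>0$ such that $B:=\{y:|y-p|\le4r\}$ lies in $D$, and the derivative of this ratio in the direction $\ell$ is positive on $B$. Set
\begin{equation}
\label{data}
g(w):=p+r\tanh(w)\,\ell,\qquad q:=g-\tfrac12g''-r\nu(g).
\end{equation}
Since $|g''|\le2r$, condition \eqref{B} holds.

\begin{prop}
\label{prop-equilibrium}
The problem \eqref{Y}, \eqref{data} has the unique equilibrium $\al^*_t:=\nu(g(W_t))$.
\end{prop}

\begin{proof}
For any $\al,\bar\al\in\cA$, Taylor's formula and \eqref{Y} give
\begin{equation}
\label{spike}
J(t,\al\oplus_{t+\de}\bar\al)-J(t,\bar\al)=r\nabla\ph(Y^{\bar\al}_t)\cdot\E_t\int_t^{t+\de}(\al_s-\bar\al_s)ds+O(\de^2).
\end{equation}

(i) We have $q(W)+r\al^*=(g-\frac12g'')(W)$. It\^o's formula for $e^{-t}g(W_t)$ shows that $Y^{\al^*}_t=g(W_t)$, so $\nabla\ph(Y^{\al^*}_t)$ is a positive multiple of $\al^*_t$. Moreover,
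\[
\al^*_t\cdot(\al_s-\al^*_s)\le1-\al^*_t\cdot\al^*_s=\tfrac12|\al^*_t-\al^*_s|^2\le C|W_s-W_t|^2.
\]
Hence \eqref{spike} with $\bar\al=\al^*$ is at most $C\de^2$, and $\al^*$ is an equilibrium.

(ii) Let $\bar\al$ be any equilibrium, and take $\al:=\nu(Y^{\bar\al})$. By the theorems of Lebesgue and Fubini and by dominated convergence, for a.e. $t$,
\[
\frac1\de\,\E_t\int_t^{t+\de}(\al_s-\bar\al_s)ds\to\al_t-\bar\al_t\quad\mbox{a.s., along }\de=1,\tfrac12,\tfrac13,\dots
\]
Then \eqref{equilibrium} and \eqref{spike} give $\al_t\cdot(\al_t-\bar\al_t)\le0$. As $|\bar\al_t|\le1=|\al_t|$, this means
\begin{equation}
\label{FOC}
\bar\al=\nu(Y^{\bar\al}),\qquad dt\times d\mathbb P\mbox{-a.e.}
\end{equation}
Since $\nu$ is Lipschitz on $B$, we get $\E|Y^{\bar\al}_t-Y^{\al^*}_t|\le C\int_t^T\E|Y^{\bar\al}_s-Y^{\al^*}_s|ds$. By Gronwall's inequality $Y^{\bar\al}=Y^{\al^*}$, and so $\bar\al=\al^*$.
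\end{proof}

\begin{thm}
\label{thm-BM}
Let $\ph$ satisfy \eqref{smooth} and not be an expected utility. In the problem \eqref{Y}, \eqref{data} there are $\hat\al\in\cA$ and $\ep>0$ such that, a.s.,
\begin{equation}
\label{margin}
Y^{\hat\al}_t-Y^{\al^*}_t\ \ge\ \frac{\ep\,(T-t)^3}{\cosh^8(W_t)}\,\one\qquad\mbox{for all } t\in[0,T].
\end{equation}
\end{thm}

\begin{proof}
We first write down the difference $Y^{\hat\al}-Y^{\al^*}$, and then read off the control from its drift.

{\it Step 1.} Define the following functions of $w\in\R$:
\[
\rho:=\cosh^{-2},\qquad m:=\frac{\nabla\ph(g)}{\partial_1\ph(g)},\qquad b:=m_j',\qquad v:=m_je_1-e_j.
\]
Then $m\cdot e_1=1$, $m\cdot v=0$ and $v'=be_1$. Since $g'=r\rho\,\ell$, there are constants $b_0,C>0$ with
\begin{equation}
\label{bounds}
b\ge b_0\rho,\qquad |b|+|b'|+|b''|+|\rho'|+|\rho''|\le C\rho.
\end{equation}
Write $\bar t:=T-t$. For a constant $K\ge1$ to be chosen, and for $t<T$, let
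\[
U(t,w):=\rho(w)^4\,\bar t^{\,3},\qquad k(t,w):=\frac K{\rho(w)\,\bar t},\qquad\sigma(x):=(1-x^2)^+.
\]
The process $k(t,W_t)$ is continuous on $[0,T)$ and $\sigma$ is Lipschitz. So, by localization,
\[
dR_t=k(t,W_t)\sigma(R_t)\,dW_t-k(t,W_t)^2R_t\,dt,\qquad R_0=0,
\]
has a unique strong solution on $[0,T)$. Outside $[-1,1]$ the noise vanishes and the drift points inward, so $|R|\le1$. One may think of $R$ as a short term memory of the moves of $W$.

For $|x|\le1$ put
\[
F(t,w,x):=U\Big[M\one+xv-\frac b{2k}\,x^2e_1\Big].
\]
The functions $v$ and $b/k$ are bounded uniformly in $K\ge1$. We fix $M$, independent of $K$, so large that
\begin{equation}
\label{Fpos}
F\ge U\one.
\end{equation}

{\it Step 2.} The generator of $(t,W_t,R_t)$ is
\[
\cL=\partial_t+\tfrac12\partial_{ww}+k\sigma\,\partial_{wx}+k^2\big(\tfrac12\sigma^2\partial_{xx}-x\partial_x\big).
\]
Note that $Ub/k=\rho^5b\,\bar t^{\,4}/K$. By \eqref{bounds}, with constants in $O(\cdot)$ independent of $K$,
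\begin{align*}
(\partial_t+\tfrac12\partial_{ww})F-F&=O(\rho^4\bar t^{\,2}),\\
k\sigma\,\partial_{wx}F&=k\sigma(\partial_wU)\,v+kUb\,\sigma\,e_1+O(\rho^4\bar t^{\,2}),\\
k^2\big(\tfrac12\sigma^2\partial_{xx}-x\partial_x\big)F&=-k^2Ux\,v+kUb\,\big(x^2-\tfrac12\sigma^2\big)e_1.
\end{align*}
Adding these lines and using $\sigma+x^2=1$, we obtain
\begin{equation}
\label{LF}
\cL F-F=\big(k\sigma\,\partial_wU-k^2Ux\big)v+kUb\,\big(1-\tfrac12\sigma^2\big)e_1+O(\rho^4\bar t^{\,2}).
\end{equation}
The first term on the right is orthogonal to $m$, and $kUb\ge b_0K\rho^4\bar t^{\,2}$. Therefore
\[
m\cdot(\cL F-F)\ge\big(\tfrac12b_0K-C\big)\rho^4\bar t^{\,2}.
\]
Fix $K$ so that the bracket is at least $1$. For this $K$, \eqref{LF} also gives $|\cL F-F|\le C_K\rho^2\bar t$. Let
\[
h_t:=(F-\cL F)(t,W_t,R_t)\quad\mbox{for } t<T,\qquad h_T:=0.
\]
Then $h$ is bounded. Since $\al^*=m(W)/|m(W)|$ and $m$ is bounded, there is a constant $c>0$ such that
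\begin{equation}
\label{inward}
\al^*_t\cdot h_t\le-c|h_t|^2.
\end{equation}

{\it Step 3.} Set $\hat\al:=\al^*+ch$. By \eqref{inward}, $|\hat\al|^2\le1-c^2|h|^2$, so $\hat\al\in\cA$. By It\^o's formula,
\[
e^{-t}F(t,W_t,R_t)+\int_0^te^{-s}h_s\,ds
\]
is a local martingale on $[0,T)$. It is bounded, and $F\to0$ uniformly as $t\uparrow T$. Hence
\[
Y^{\hat\al}_t-Y^{\al^*}_t=rc\,\E_t\int_t^Te^{t-s}h_s\,ds=rc\,F(t,W_t,R_t).
\]
Both sides are continuous in $t$, so \eqref{margin} follows from \eqref{Fpos}, with $\ep=rc$.
\end{proof}

\section{The optimality of the rate}
\label{sect-rate}

We now show that the exponent $3$ in \eqref{margin} cannot be lowered, either by a better control or by other Lipschitz coefficients.

\begin{prop}
\label{prop-rate}
Assume \eqref{smooth} and \eqref{B}, let $g,q$ be Lipschitz, and let $\al^*$ be an equilibrium of \eqref{Y}. There is a constant $C$ such that every $\al\in\cA$ with $Y^\al\ge Y^{\al^*}$ on $[0,T]$, a.s., satisfies
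\[
|Y^\al_t-Y^{\al^*}_t|\le C(T-t)^3\qquad\mbox{for all } t\in[0,T],\mbox{ a.s.}
\]
\end{prop}

\begin{proof}
The proof of \eqref{FOC} did not use \eqref{data}. So $\al^*=\nu(Y^*)$, where $Y^*:=Y^{\al^*}$ solves
\[
dY^*_t=\big[Y^*_t-q(W_t)-r\nu(Y^*_t)\big]dt+Z^*_t\,dW_t,\qquad Y^*_T=g(W_T).
\]
This is a Markovian backward SDE whose data are Lipschitz in $(w,y)$. It is standard that then $Y^*_t=y(t,W_t)$ with $y$ Lipschitz in $w$, uniformly in $t$, and that $Z^*$ is bounded, see e.g. \cite[Sections 4 and 5]{EPQ}. By It\^o's formula and the compactness of $B$, there are constants $\kappa>0$ and $L,\Sigma\ge0$ with
\[
\al^*\ge\kappa\one,\qquad d\al^*_t=\beta_t\,dt+\eta_t\,dW_t,\qquad|\beta|\le L,\quad|\eta|\le\Sigma.
\]

Let $a:=\al-\al^*$ and $\Delta:=(Y^\al-Y^*)/r\ge\zero$. Then $\Delta$ is bounded, $\Delta_T=0$, and $d\Delta_t=(\Delta_t-a_t)dt+Z_t\,dW_t$ with $Z$ square integrable. Denote
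\[
N(t):=\sup_{s\in[t,T]}\|\Delta_s\|_{L^\infty},\qquad H_t:=\E_t\int_t^T|a_s|^2ds,\qquad\bar t:=T-t.
\]
From $\Delta\ge\zero$ we get $\al^*\cdot\Delta\ge\kappa|\Delta|$, and from $|\al|\le1=|\al^*|$ we get $\al^*\cdot a\le-\frac12|a|^2$. It\^o's formula for $\al^*\cdot\Delta$ and for $|\Delta|^2$ now gives
\begin{align}
\kappa|\Delta_t|+\tfrac12H_t&\le L\int_t^TN(s)ds+\Sigma\,\E_t\int_t^T|Z_s|ds,\label{est}\\
\E_t\int_t^T|Z_s|^2ds&\le2\,\E_t\int_t^T\Delta_s\cdot a_s\,ds\le2N(t)(\bar tH_t)^{1/2}.\nonumber
\end{align}
By the Cauchy-Schwarz inequality and $xyz\le\frac14x^4+\frac12y^2+\frac14z^4$,
\[
\Sigma\,\E_t\int_t^T|Z_s|ds\le\big(4\Sigma^4\bar t^{\,3}N(t)^2H_t\big)^{1/4}\le\frac{\Sigma^4\bar t^{\,3}}{2\kappa^2}+\frac\kappa2N(t)+\frac12H_t.
\]
Insert this into \eqref{est} and cancel $\frac12H_t$. The remaining right side is deterministic and nonincreasing in $t$, so it also bounds $\kappa N(t)$. Thus
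\[
N(t)\le\frac{2L}\kappa\int_t^TN(s)ds+\frac{\Sigma^4\bar t^{\,3}}{\kappa^3},
\]
and Gronwall's inequality yields
\begin{equation}
\label{cubic}
N(t)\le\kappa^{-3}e^{2LT/\kappa}\,\Sigma^4\,(T-t)^3.
\end{equation}
This proves the claim.
\end{proof}

\begin{rem}
The noise cannot be dropped. Consider the deterministic version of \eqref{Y}, \eqref{B}, in which $g$ is constant and $q,\al$ are measurable functions of time. An equilibrium $\al^*=\nu(Y^{\al^*})$ is then Lipschitz in $t$, so \eqref{cubic} holds with $\Sigma=0$. Hence $Y^\al\ge Y^{\al^*}$ on $[0,T]$ forces $Y^\al=Y^{\al^*}$.
\end{rem}

\section{A characterization of expected utility}
\label{sect-finite}

From now on only Assumption \ref{assum} is imposed. A {\it finite state problem} has finitely many states, one of them initial, and a finite nonempty set of actions at each state. An action is a probability distribution on the states and the prizes, and the process ends when a prize is reached. A {\it history} $h$ is a finite sequence of states which begins with the initial one, and in which each state can be reached from its predecessor by some action. A {\it plan} $\al$ selects an action at every history. We require that the process ends a.s. under every plan and from every history.

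Let $Y^\al_h$ be the law of the prize when $\al$ is followed from $h$ on, and write $Y^\al_0$ for its value at the initial history. If the $n$-th decision is dated $1-2^{-n}$, as in the grid of \cite{Zhang}, the whole problem takes place in $[0,1]$.

\begin{defn}
A plan $\al^*$ is an equilibrium if $\ph(Y^\al_h)\le\ph(Y^{\al^*}_h)$ for every history $h$ and every plan $\al$ which differs from $\al^*$ only at $h$. A plan $\hat\al$ unanimously dominates $\al^*$ if $Y^{\hat\al}_h\gg Y^{\al^*}_h$ for every history $h$.
\end{defn}

We begin with a bound on what the agent can lose.

\begin{prop}
\label{prop-concave}
Let a concave function $\psi$ represent $\ph$ on $\bar D$, and let $\psi_i$ be its value at the sure prize $i$. Then, for any equilibrium $\al^*$ and any plan $\al$ of a finite state problem,
\[
\E^\al\big[\psi_{\rm prize}\big]\le\psi(Y^{\al^*}_0).
\]
\end{prop}

\begin{proof}
Let $X_n$ equal $Y^{\al^*}_h$ if the history after $n$ steps is $h$, and let it be the sure prize obtained if the process has already ended. Under $\al$, the conditional mean of $X_{n+1}$ given $h$ is the lottery obtained by using $\al$ at $h$ and $\al^*$ afterwards. By Jensen's inequality and the equilibrium property, $\psi(X_n)$ is a supermartingale under $\al$. It lies between $\psi(\zero)$ and $\psi(\one)$, so we may let $n\to\infty$.
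\end{proof}

\begin{thm}
\label{thm-finite}
Let Assumption \ref{assum} hold.

(i) If $\ph$ is an expected utility, then no equilibrium of a finite state problem is unanimously dominated.

(ii) Otherwise there is a finite state problem, with two actions $0$ and $1$ at each state, in which every self strictly prefers $0$ whatever plan the later selves follow. In particular $\al^*\equiv0$ is the unique equilibrium. Yet $\hat\al\equiv1$ unanimously dominates $\al^*$.
\end{thm}

The proof of (ii) turns on a Perron root being larger than one. This is in the spirit of the dominant root criterion of Aiyagari-Peled \cite{AP} for overlapping generations.

\begin{proof}
Part (i) is Proposition \ref{prop-concave} with $\psi$ linear. We prove (ii).

{\it Step 1.} By Lemma \ref{lem-normal} there are $p,p'\in G$ and a coordinate $k$ such that $\theta:=\frac12|n_k(p)-n_k(p')|>0$. Let $N$ be large, and let indices run over the cycle $\mathbb Z/2N\mathbb Z$. Since $G$ is dense, we can choose $y^j\in G$ with $y^0=p$, $y^N=p'$ and
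\[
\Big|y^j-p-\frac{1-\cos(\pi j/N)}2\,(p'-p)\Big|\le N^{-2}.
\]
Then $|y^{j-1}-2y^j+y^{j+1}|\le CN^{-2}$ for all $j$. Put $\de:=N^{-3/2}$ and define $q^j\in\R^d$ by
\begin{equation}
\label{qj}
y^j=\de q^j+(1-\de)\frac{y^{j-1}+y^{j+1}}2.
\end{equation}
We have $|q^j-y^j|\le CN^{-1/2}$. The segment $[p,p']$ is a compact subset of $D$, so all $q^j$ lie in $D$ for large $N$.

Let $c_j:=\frac12n_k(y^j)\in[0,\frac12]$, and consider the matrix
\[
A_{ij}:=\tfrac12\big(1+|c_i-c_j|\big)\quad\mbox{if } j=i\pm1,\qquad A_{ij}:=0\quad\mbox{otherwise}.
\]
It is symmetric, nonnegative and irreducible. By the Perron-Frobenius theorem its largest eigenvalue $\la$ has an eigenvector $\xi$ with positive entries. The Rayleigh quotient of the constant vector gives
\[
\la\ge1+\frac1{2N}\sum_j|c_{j+1}-c_j|\ge1+\frac\theta N.
\]
We now fix $N$ so large that, in addition, $(1-\de)\la>1$.

{\it Step 2.} For $j=i\pm1$ define the vectors
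\begin{align}
\Delta^{ij}&:=\xi_j\Big[\one+{\rm sgn}(c_i-c_j)\big(\tfrac12e_k-c_j\one\big)\Big]\ \ge\ \tfrac12\xi_j\one\ \gg\ \zero,\nonumber\\
\zeta^{ij}&:=\Delta^{ij}-(1-\de)\frac{\Delta^{j,j-1}+\Delta^{j,j+1}}2.\label{zeta}
\end{align}
Since $n\cdot\one=1$, we have $n(y^j)\cdot\Delta^{ij}=\xi_j$ and $n(y^i)\cdot\Delta^{ij}=2A_{ij}\xi_j$. Therefore
\begin{equation}
\label{rejected}
n(y^j)\cdot\zeta^{ij}=\xi_j-(1-\de)(A\xi)_j=\big[1-(1-\de)\la\big]\xi_j<0.
\end{equation}

{\it Step 3.} The states are the pairs $(i,j)$ with $j=i\pm1$, that is, the previous and the current position of a walk on the cycle. Any one of them may be initial. Action $a\in\{0,1\}$ at $(i,j)$ has the following effect. With probability $\de$ the process ends, and the prize is drawn from
\[
q^j+a\,\ep\,\zeta^{ij}/\de.
\]
Otherwise the process moves to $(j,j-1)$ or $(j,j+1)$, with equal probabilities. Here $\ep>0$ is so small that all these vectors lie in $D$.

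Let $h$ be a history ending at $(i,j)$. The values of a constant plan are the unique solution of a linear recursion with contraction factor $1-\de$. So \eqref{qj} and \eqref{zeta} give
\[
Y^{\al^*}_h=y^j,\qquad Y^{\hat\al}_h=y^j+\ep\Delta^{ij}\gg Y^{\al^*}_h.
\]

It remains to compare the two actions at $h$ when the later selves follow an arbitrary plan. Actions do not affect the motion of the state. Hence action $0$ yields $y^j+\ep\eta$ for some $\eta$ with $|\eta|\le\de^{-1}\max|\zeta|$, and action $1$ yields $y^j+\ep\eta+\ep\zeta^{ij}$. As $\ph$ is differentiable at $y^j$,
\[
\ph(y^j+\ep\eta+\ep\zeta^{ij})-\ph(y^j+\ep\eta)=\ep\,\nabla\ph(y^j)\cdot\zeta^{ij}+o(\ep),
\]
uniformly in such $\eta$ and in the finitely many states. By \eqref{rejected} this is negative for small $\ep$.
\end{proof}

\begin{rem}
\label{rem-finite}
(i) The horizon must be unbounded, compare \cite[Remark 2.4]{Zhang}. Suppose that histories have bounded length, that $\al^*$ is an equilibrium, and that $Y^\al_h\ge Y^{\al^*}_h$ for all $h$. If equality holds at all successors of $h$, then $Y^\al_h$ results from a deviation at $h$ alone. So $\ph(Y^\al_h)\le\ph(Y^{\al^*}_h)$, and equality holds at $h$ by strict monotonicity. By backward induction it holds everywhere.

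(ii) For uniqueness it matters that histories record states only. If later selves could condition on the actions themselves, then any plan that unanimously dominates $\al^*$ would be sustained as an equilibrium by the threat of reverting to $\al^*$.
\end{rem}

\section{The size of the loss}
\label{sect-total}

The margins obtained so far are small. We now show that they can often be amplified to the largest conceivable size. We say that $\ph$ {\it admits total loss at} $p\in D$ if, for every $\ep>0$, some finite state problem has a unique equilibrium $\al^*$ and a plan $\hat\al$ unanimously dominating it, such that $Y^{\al^*}_0=p$ and $\hat\al$ yields the best prize with probability at least $1-\ep$.

\begin{thm}
\label{thm-total}
Let Assumption \ref{assum} hold and let $p\in D$.

(i) If on no ball around $p$ is $\ph$ represented by a concave function, then $\ph$ admits total loss at $p$.

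(ii) If a concave function represents $\ph$ on $\bar D$, then $\ph$ does not admit total loss at $p$.
\end{thm}

For the existence of concave representations we refer to Fenchel \cite{Fenchel} and Kannai \cite{Kannai}. The function $f$ below resembles the least concave utility of Debreu \cite{Debreu}.

\begin{proof}
(i) Let $S$ be the set of all pairs $(Y^{\al^*}_0,Y^{\hat\al}_0)\in D\times D$, where $\al^*$ is the unique equilibrium of some finite state problem and $\hat\al$ unanimously dominates it. By hypothesis $\ph$ is not an expected utility, so $S\ne\emptyset$ by the construction in Theorem \ref{thm-finite}. The set $S$ has two properties.
\begin{itemize}
\item[(a)] $S$ is convex. Moreover, $\la(y,z)+(1-\la)(x,x)\in S$ for all $(y,z)\in S$, $x\in\bar D$ and $\la\in(0,1]$.
\item[(b)] If $(y,z)\in S$, $y'\in D$, $\ph(y')>\ph(y)$ and $y'\ll z$, then $(y',z)\in S$.
\end{itemize}
For (a), add a new initial state with a single action. This action selects at random one of two given problems, or else selects between a given problem and a final draw from $x$. For (b), add a new initial state with two actions: draw from $y'$ at once, or enter the given problem. In any equilibrium entering yields $y$, so the first self draws from $y'$. The plan which enters and then follows $\hat\al$ yields $z\gg y'$. In both constructions the equilibrium remains unique, and the domination holds at every history.

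Take $(y,z)\in S$. For small $\la>0$ we can write $p=\la\frac{y+z}2+(1-\la)x$ with $x\in D$. By (a),
\[
(y^0,z^0):=\Big(p-\frac\la2(z-y),\ p+\frac\la2(z-y)\Big)\in S.
\]
Let $O\subset D$ be an open ball around $p$ such that $y^0\ll y\ll z^0$ for all $y\in O$. By (b), $O\times\{z^0\}\subset S$. Put $z^s:=(1-s)z^0+s\one\ge z^0$, and define
\[
f(y):=\sup\big\{s\in[0,1):\ (y,z^s)\in S\big\},\qquad y\in O.
\]
The lottery $z^s$ gives the best prize with probability at least $s$. So it suffices to prove that $f(p)=1$.

Since $S$ is convex, $f$ is concave, and hence continuous on $O$. Write $y_{[\la]}:=(1-\la)y+\la\one\gg y$. By (b), and by (a) with $x=\one$, for $y,y'\in O$ and small $\la>0$ we have
\begin{equation}
\label{f}
\ph(y')>\ph(y)\ \Longrightarrow\ f(y')\ge f(y),\qquad\mbox{and}\qquad f(y_{[\la]})\ge(1-\la)f(y)+\la.
\end{equation}
If $\ph(y')\ge\ph(y)$, then $\ph(y'_{[\la]})>\ph(y)$, and letting $\la\downarrow0$ gives $f(y')\ge f(y)$.

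Suppose that $f(p)<1$, and let $O'\subset O$ be a ball around $p$ on which $f<1$. Let $y,y'\in O'$ with $\ph(y')>\ph(y)$. For small $\la>0$ we still have $\ph(y')>\ph(y_{[\la]})$, so by \eqref{f},
\[
f(y')\ge f(y_{[\la]})\ge(1-\la)f(y)+\la>f(y).
\]
Thus the concave function $f$ represents $\ph$ on $O'$, a contradiction.

(ii) Normalize the representation by $\psi(\zero)=0$ and $\psi(\one)=1$. If an equilibrium yields $p$, then by Proposition \ref{prop-concave} no plan gives the best prize with probability greater than $\psi(p)<1$.
\end{proof}

Theorem \ref{thm-total} does not decide the case of a concave representation that exists near $p$ but not on $\bar D$. It does settle whether total loss occurs for the rank dependent utilities of Quiggin \cite{Quiggin} with smooth weighting, and for the weighted utilities of Chew \cite{Chew} with positive gradient.

\begin{cor}
\label{cor}
(i) Let $\ph(y)=\sum_iu_iw(y_i)$, where $u\gg\zero$ and $w\in C([0,1])\cap C^2((0,1))$ with $w'>0$. Then $\ph$ admits total loss at some $p\in D$ if and only if $w$ is not concave.

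(ii) Let $\ph(y)=\dfrac{u\cdot y}{1+\mu\cdot y}$, where $1+\mu\cdot y>0$ and $\nabla\ph\gg\zero$ on $\bar D$. If $u$ and $\mu$ are linearly independent, then $\ph$ admits total loss at every $p\in D$. Otherwise $\ph$ is an expected utility.
\end{cor}

\begin{proof}
We first recall Fenchel's necessary condition. Let $f=\Phi\circ\ph$ be a concave representation on a ball around $p$. The function $s\mapsto f(p+s\one)$ is concave and strictly increasing. So at some $s$ it has a second order Taylor expansion with positive slope. Put $y:=p+s\one$. Since $s\mapsto\ph(p+s\one)$ is $C^2$ with positive derivative, $\Phi$ has a second order expansion at $\ph(y)$, with $\Phi'>0$. Expanding $f(y+\ep v)+f(y-\ep v)\le2f(y)$ for each $v\in\R^d$, we find that, with $\gamma:=-\Phi''/\Phi'$,
\begin{equation}
\label{Fenchel}
Q:=\gamma\,\nabla\ph(y)\nabla\ph(y)^\top-\nabla^2\ph(y)\quad\mbox{is positive semidefinite}.
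\end{equation}

(i) If $w$ is concave, so is $\ph$, and Theorem \ref{thm-total}(ii) applies. Otherwise $w''>0$ on an open interval, and we take $p\in D$ with all coordinates in that interval. Near $p$ the matrix $\nabla^2\ph$ is positive definite. Since $d\ge2$, there is $v\neq0$ orthogonal to $\nabla\ph(y)$, and $v^\top Qv<0$. So \eqref{Fenchel} fails, and Theorem \ref{thm-total}(i) applies.

(ii) If $\mu$ is a multiple of $u$, then $\ph$ is an increasing function of $u\cdot y$. Let $u,\mu$ be independent. Differentiating $(1+\mu\cdot y)\ph=u\cdot y$ gives
\[
(1+\mu\cdot y)\nabla\ph=u-\ph\mu,\qquad(1+\mu\cdot y)\nabla^2\ph=-\mu\nabla\ph^\top-\nabla\ph\,\mu^\top.
\]
By the first identity there is $v$ with $\nabla\ph(y)\cdot v=0$ and $\mu\cdot v\ne0$. By the second, $v^\top Qv=0$ while $Qv\ne0$. This contradicts \eqref{Fenchel}.
\end{proof}

\begin{rem}
Take three prizes with utilities $0<1<1+c$, and the disappointment averse preference of Gul \cite{Gul} with any coefficient $\beta>0$. It satisfies Assumption \ref{assum}, and near $\zero$ it is given by
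\[
\ph(y)=\frac{y_1+cy_2}{1+\beta(1-y_1)}.
\]
The proof of Corollary \ref{cor}(ii) is local, so total loss occurs at every $p\in D$ near $\zero$. Thus the unique equilibrium may give the worst prize with probability at least $1-\ep$, while a unanimously dominating plan gives the best prize with probability at least $1-\ep$. For $\beta=0$ every equilibrium is optimal.
\end{rem}

\end{document}
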